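# Negative Extrapolation in Discrete Energy-Based Models Is Guaranteed Only When Training Is Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

When real data run short, it is attractive to improve a generative model using its own samples. Neon does so by fine-tuning on those samples and then moving the weights the opposite way. Its theory asserts that this helps whenever the sampler is mode-seeking. The assertion fails for specially chosen checkpoints, but it could still hold for the checkpoints that training produces. We determine how far it can be restored for well-specified maximum likelihood on a finite sample space, with many separately parametrized classes and unlimited synthetic data.

Consider any smooth, regular energy-based model with a trainable energy scale, fine-tuned by one natural-gradient step. We prove that Neon succeeds for all true parameters and all mode-seeking samplers **if and only if the model is trained by counting**: it must be an open part of a log-linear model whose fitted counts are products of powers of event counts. In every other such model, on some ball of true parameters, a smoothed top-$k$ sampler makes Neon point uphill with probability tending to one. Markov random fields therefore have the guarantee exactly when their graph is chordal. For log-linear models the same boundary holds under fine-tuning to convergence, and temperature is then the only sampler that succeeds in all of them.

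## 1 Introduction

Training a generator on its own outputs tends to damage it (Alemohammad et al., 2024; Shumailov et al., 2024). Alemohammad, Wang and Baraniuk (2025) put this damage to use. Their method, Neon, fine-tunes base weights $\theta_r$ on synthetic data to obtain $\theta_s$, and returns

$$\theta_{\rm Neon}=\theta_r-w(\theta_s-\theta_r),\qquad w>0.$$

They explain its strong image-generation results by a principle meant to hold across architectures: a sampler that favors likely outputs makes the synthetic and real gradients point in opposing directions.

Goyal and Yadav (2026) showed that this cannot hold at every accurate checkpoint. If the base model is slightly too diffuse, sharpening helps it and Neon hurts it. However, a trained checkpoint is not arbitrary. Maximum likelihood overfits, and overfitting should favor Neon. The natural repair is to ask for a guarantee with high probability over the real training set.

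**The counting boundary.** We find exactly which energy-based models admit this repair in the setting of Section 3. They are the models whose maximum likelihood estimator (MLE) multiplies and divides event counts, as in a Markov chain with a separate table at each position. A given sample space carries only finitely many such models.

**Contributions.** All results concern the finite-state, many-class setting of Section 3.

- **[C1]** We classify the energy-based models with a free scale in which one natural-gradient Neon step is guaranteed to help (Theorem 2). Learned features are allowed.
- **[C2]** We prove the rigidity theorem behind this. With a free scale, vanishing first-order bias of the fitted probabilities forces log-linearity and a counting formula for the MLE (Theorem 3).
- **[C3]** We decide the question for Markov random fields, Ising models, softmax heads and tabular autoregressive models (Corollaries 4 and 5).
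- **[C4]** We classify the samplers that work in all log-linear models: temperature alone after converged fine-tuning, and none after one natural-gradient step (Theorem 7).
- **[C5]** We show that entropy-dependent extrapolation strengths restore the guarantee on compact sets of non-uniform truths (Proposition 9).

## 2 Background

**Notation and definitions.** Let $\mathcal X$ be finite and let $\Theta\subset\mathbb R^d$ be open and connected, with $d\ge1$. A *model* is a $C^\infty$ family $(p_\theta)_{\theta\in\Theta}$ of strictly positive distributions on $\mathcal X$ with invertible Fisher matrix. Write

$$L_\theta=\log p_\theta,\qquad u_\theta=\nabla_\theta L_\theta,\qquad F_\theta=\mathbb E_\theta[u_\theta u_\theta^\top],\qquad h_\theta=u_\theta^\top F_\theta^{-1}u_\theta .$$

We call $h_\theta$ the *leverage*; its mean is $d$. Let $V_\theta\subset\mathbb R^{\mathcal X}$ be spanned by the constants and the coordinates of $u_\theta$. Let $\Pi_\theta$ be the orthogonal projection onto $V_\theta$ in $L^2(p_\theta)$.

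**Energy-based models.** A model has a *free scale* if $L_\theta\in V_\theta$ for all $\theta$. This holds whenever the energy ends in a trainable linear layer, because scaling that layer scales the energy.

A *log-linear model* is $\{p:\log p\in V\}$ for a fixed subspace $V$ containing the constants. We use natural parameters, $p_\theta\propto e^{\theta\cdot T}$. Given counts $y\in(0,\infty)^{\mathcal X}$, the maximum likelihood fitted counts $m(y)$ are the unique solution of $\log m\in V$ and $m-y\perp V$ (Birch, 1963). Write $y(S)=\sum_{x\in S}y_x$. The model is a ***counting model*** if there are constants $C_x>0$ and $e_S\in\mathbb R$ such that

$$m_x(y)=C_x\prod_{S\subset\mathcal X:\,x\in S}y(S)^{e_S}\qquad\text{for all }x,y. \tag{1}$$

The standard example is a two-way independence table, fitted by row total times column total over grand total.

**Mode-seeking samplers.** Following Alemohammad et al. (2025), a mode-seeking sampler draws from $q\propto f(L_\theta)\,p_\theta$. We take $f$ smooth on $(-\infty,0)$ with $f>0$ and $f'>0$. Temperature sampling is $f(z)=Ce^{\lambda z}$ with $\lambda>0$. A steep logistic $f$ is a smoothed top-$k$ truncation. These samplers act on whole outcomes, not token by token.

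**Related work on reversing self-training.** The counterexample of Goyal and Yadav (2026) chooses the base model's error. Here the error comes from maximum likelihood, and we obtain matching positive and negative results. Batsell et al. (2026) amplify mode seeking to strengthen Neon empirically. Our results limit what mode seeking alone can certify.

**Related work on bias and closed-form estimators.** Our second-order expansions use classical methods (Cox and Snell, 1968; Amari, 1985). The bias that appears is the mixture mean curvature, which also governs Komaki's (1996) predictive corrections. Geiger et al. (2006) proved that an undirected graphical model has a rational MLE exactly when it is decomposable. Mano (2025) used this to identify the graphical models whose MLE equals the minimum-variance unbiased estimator. Huh (2014) and Duarte et al. (2021) describe all models with a rational MLE. Theorem 3 assumes only that the *first-order* bias vanishes, and assumes no graphical, algebraic or log-linear structure.

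## 3 The Limit of the Neon Guarantee

We study a class-conditional generator with $M$ equally likely classes. Each class $c$ has its own copy of the model, a true parameter $\theta_c^*$, and $n$ real samples. All samples are independent.

1. **Train.** Let $\hat\theta_c$ be the root of the likelihood equation near $\theta_c^*$. For log-linear models this is the unique MLE. Put $\theta_r=(\hat\theta_c)_c$.
2. **Self-train.** Take one small natural-gradient step on the population log loss under $q(c,x)\propto f(L_{\hat\theta_c}(x))\,p_{\hat\theta_c}(x)$. Up to a positive factor common to all classes, class $c$ moves by $v(\hat\theta_c)$, where
$$v(\theta)=F_\theta^{-1}\,\mathbb E_\theta[f(L_\theta)u_\theta].$$
3. **Extrapolate.** Form $\theta_{\rm Neon}$ with a single strength $w$.

Let $s$ be the derivative of the real-data log loss of $\theta_{\rm Neon}$ at $w=0$. It is a positive multiple of the alignment $\langle r_d,Pr_s\rangle$ of Alemohammad et al., with $P$ the inverse Fisher matrix at $\theta_r$. We take limits with

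$$n\to\infty,\qquad M/n\to\infty,\qquad \log M=o(n).$$

The many classes average out the mean-zero noise in $s$, leaving the systematic effect of training.

For compact $\Theta_0\subset\Theta$, say that Neon ***succeeds*** on $\Theta_0$ if $\Pr(s<0)\to1$ for every choice of truths in $\Theta_0$. Say that it ***fails*** if instead $\Pr(s>0)\to1$. On the event $s>0$, a small amount of ordinary self-training helps. For log-linear models the risk is convex, so on that event *every* $w>0$ hurts. A model ***has the guarantee*** if Neon succeeds on every compact set for every mode-seeking sampler.

### 3.1 Why Counting Is the Boundary

**Intuition from two coin flips.** Let an outcome be two independent flips with a shared heads probability $\pi>1/2$. Sample with top-3 truncation, which discards tails–tails. In the logit coordinate, self-training moves the estimate by $v=1-\hat\pi$, and the real-data gradient is $2(\hat\pi-\pi)$. Their product has mean

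$$-2\operatorname{Var}(\hat\pi)=-\pi(1-\pi)/n.$$

Self-training pushes hardest on the classes that underestimated $\pi$, so it corrects estimation error. Neon reverses that correction.

**Overfitting against bias.** In general, two effects compete. Define

$$\rho_\theta=(I-\Pi_\theta)\big(h_\theta+\operatorname{tr}(F_\theta^{-1}\nabla^2L_\theta)\big).$$

**Proposition 1 (Alignment formula).** *In any model, the fitted probabilities satisfy $n\,\mathbb E[p_{\hat\theta}-p_\theta]\to\frac12p_\theta\rho_\theta$ when $\theta$ is the truth. Put*

$$\Gamma_f(\theta)=\underbrace{\mathbb E_\theta[f'(L_\theta)h_\theta]}_{\text{overfitting}}+\underbrace{\mathbb E_\theta[f(L_\theta)\rho_\theta]}_{\text{bias}}. \tag{2}$$

*Neon succeeds on $\Theta_0$ if $\Gamma_f>0$ there, and fails on $\Theta_0$ if $\Gamma_f<0$ there.*

See Appendix A.1 for the proof. The overfitting term is always positive. The bias term is positive when the MLE overweights the outcomes that the sampler prefers. With a free scale, however, $\rho_\theta$ is orthogonal to $L_\theta$. Any bias that helps one truncation level must therefore hurt another.

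**Theorem 2 (The counting boundary).** *In the setting above, suppose the model has a free scale.*

1. *If it is an open subset of a counting model, it has the guarantee.*
2. *Otherwise Neon fails on some closed ball of truths for some logistic $f$. If the model is real analytic, almost every $\theta\in\Theta$ is the center of such a ball, with $f$ depending on $\theta$.*

The main work is to identify the models with no bias.

**Theorem 3 (Rigidity).** *A model with a free scale has $\rho\equiv0$ if and only if it is an open subset of a counting model. There are finitely many counting models on $\mathcal X$, and their exponents $e_S$ are integers.*

See Appendices A.2–A.4 for the proofs. For log-linear models, the nonlinear condition $\rho=0$ implies a linear system of third-order equations for the maximized log-likelihood, which we solve by Möbius inversion. For learned features, varying the temperature shows that almost every tangent space $V_\theta$ defines a counting model. Only finitely many spaces do, so the tangent space cannot move.

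## 4 Model Families

### 4.1 Random Fields and Neural Energies

**Corollary 4.** *A Markov random field with arbitrary clique potentials, on variables with at least two states each, has the guarantee if and only if its graph is chordal. An Ising model with free fields and couplings has it if and only if its graph is a forest.*

Theorem 2 also applies to a smooth neural energy with a linear output layer, in local coordinates on the model wherever its dimension is locally constant. The guarantee requires the network to coincide locally with a counting model. This happens, for instance, if it can represent every nearby distribution. It cannot happen if $V_\theta$ varies with the weights.

### 4.2 Softmax Heads and Autoregressive Models

**Corollary 5.**

1. *Let $p(j,a)=\pi_j\operatorname{softmax}(W\phi_j+b)_a$ be a joint model of contexts $j$ and at least two tokens $a$, with fixed features $\phi_j$ and free $\pi,W,b$. It has the guarantee if and only if the distinct vectors $\phi_j$ are affinely independent.*
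2. *Every autoregressive model $\prod_i p(x_i\mid x_{{\rm pa}(i)})$ with separate, unrestricted conditional tables has the guarantee.*

The first condition says that the head is a lookup table on its distinct inputs. See Appendix A.5 for both corollaries.

### 4.3 Ablation Studies

We now vary each ingredient. See Appendices A.6–A.8 for the proofs.

**Does longer fine-tuning move the boundary?** In *converged fine-tuning*, $\theta_s$ minimizes the synthetic log loss, so no optimizer enters the result.

**Theorem 6.** *Under converged fine-tuning, a log-linear model has the guarantee if and only if it is a counting model. Otherwise Neon fails on some ball for some mode-seeking sampler.*

**Is any sampler safe for every model?** Theorem 2 chooses the sampler after the model. Here we fix the sampler first.

**Theorem 7.** *Under converged fine-tuning, temperature sampling succeeds on every compact set in every log-linear model. Every other mode-seeking sampler fails on a ball in some log-linear model. With one natural-gradient step, every mode-seeking sampler fails on a ball in some log-linear model.*

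In the surviving case $\theta_{\rm Neon}=(1-w\lambda)\theta_r$. This is temperature scaling (Guo et al., 2017), which needs no synthetic data.

**Would plain gradient descent do better?**

**Proposition 8.** *Replace $F_\theta^{-1}$ in $v$ by a fixed matrix $P\succ0$. Then in every log-linear model, Neon fails on some ball for some mode-seeking sampler.*

**Can a different merge avoid the boundary?** The classification concerns a single strength $w$. Let $\operatorname{Ent}(\theta)$ be the entropy of $p_\theta$.

**Proposition 9.** *Suppose the model has a free scale and no truth in the compact set $\Theta_0$ is uniform. Use one natural-gradient step, and give class $c$ the strength $w\,e^{-\gamma\operatorname{Ent}(\hat\theta_c)}$. For all $\gamma$ above a threshold depending only on the model and $\Theta_0$, this merge succeeds on $\Theta_0$ for every mode-seeking sampler.*

## 5 Conclusions

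Training randomness does restore a guarantee for Neon. In our setting, among models with a free scale, it does so exactly for the counting models. Elsewhere the bias of maximum likelihood can outweigh overfitting and reverse the predicted sign.

These results concern log loss, finite sample spaces and the sign of a slope of order $1/n$. They do not contradict the FID gains reported for Neon. Three questions remain. Is there a similar rigidity theorem on continuous spaces? What is the boundary for token-by-token truncation in autoregressive networks with shared weights? Do entropy-dependent strengths help in practice?

## A Proofs and Details

### A.1 The alignment formula (Proposition 1)

**Expansions.** Fix one class, and omit subscripts at its truth $\theta^*$. Let $\nu$ be the empirical distribution, $\delta=\nu-p$ and $\varepsilon=\hat\theta-\theta^*$. The implicit function theorem, applied to $\sum_x\nu u_\theta=0$, makes $\varepsilon$ a smooth function of $\delta$ on a small ball, with

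$$\varepsilon=F^{-1}\sum_x\delta u+O(|\delta|^2).$$

Set $\varepsilon=0$ outside this ball. That event has exponentially small probability, so with probability tending to one this convention changes no class. Taylor expansion and multinomial moments give, for some vector $b$,

$$n\mathbb E\varepsilon\to b,\quad n\mathbb E\varepsilon\varepsilon^\top\to F^{-1},\quad n\mathbb E[\delta(x)\varepsilon]\to p(x)F^{-1}u(x),\quad \mathbb E|\delta|^3=O(n^{-3/2}). \tag{3}$$

All these statements are uniform over compact sets of truths.

**The bias.** Since $\nabla^2p=p(uu^\top+\nabla^2L)$, the limit $\beta=\lim n\mathbb E[p_{\hat\theta}-p]$ satisfies

$$\beta/p=u\cdot b+\tfrac12\big(h+\operatorname{tr}(F^{-1}\nabla^2L)\big). \tag{4}$$

Clearly $\sum\beta=0$. Both $\nu$ and $p_{\hat\theta}$ give $u_{\hat\theta}$ mean zero, so

$$\sum_x(p_{\hat\theta}-\nu)u=-\sum_x(p\,u\cdot\varepsilon-\delta)\,\nabla^2L\,\varepsilon+O(|\delta|^3).$$

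By (3), the right side has mean $o(1/n)$. Hence $\sum\beta u=0$, and $\Pi(\beta/p)=0$. Applying $I-\Pi$ to (4) gives $\beta=p\rho/2$. In particular, $\rho$ does not depend on the choice of coordinates.

**The mean alignment.** Let $R(\theta)=-\sum_xpL_\theta$ and $a=\nabla R(\hat\theta)\cdot v(\hat\theta)$. We have $\nabla R(\theta)=\sum_x(p_\theta-p)u_\theta$. Also $u_\theta\cdot v(\theta)$ equals $\Pi_\theta f(L_\theta)$ up to an additive constant. With $r_\theta=(I-\Pi_\theta)f(L_\theta)$, this gives

$$a=\sum_x(p_{\hat\theta}-p)f(L_{\hat\theta})+\sum_x(p-p_{\hat\theta})r_{\hat\theta}.$$

The first sum is

$$\sum_x(p_{\hat\theta}-p)f(L)+\sum_xp\,(u\cdot\varepsilon)^2f'(L)+O(|\varepsilon|^3).$$

Its mean, times $n$, tends to $\frac12\mathbb E[\rho f(L)]+\mathbb E[hf'(L)]$.

In the second sum, expand $p$ about $\hat\theta$. The linear term vanishes because $r_{\hat\theta}$ is orthogonal to $u_{\hat\theta}$. What remains is $\frac12\sum_x(\varepsilon^\top\nabla^2p\,\varepsilon)\,r+O(|\varepsilon|^3)$. Its mean, times $n$, tends to $\frac12\mathbb E[\rho f(L)]$, since $I-\Pi$ is self-adjoint. Therefore $n\mathbb Ea\to\Gamma_f$.

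**The sign.** The slope $s$ is a negative multiple of $M^{-1}\sum_ca_c$. The $a_c$ are independent and $\mathbb Ea_c^2=O(1/n)$. Their average thus has variance $O(1/(Mn))=o(n^{-2})$. The continuous function $\Gamma_f$ is bounded away from zero on $\Theta_0$, so Chebyshev's inequality finishes the proof. ∎

**Other displacements.** The last step applies to any smooth field $v$. In a log-linear model, $\nabla R(\hat\theta)=\sum_x\delta T$ on the small ball. Expanding $v(\hat\theta)$ and using (3) gives a divergence formula in the style of Stein (1981):

$$n\mathbb Ea\to\operatorname{div}v(\theta^*). \tag{5}$$

### A.2 Unbiased log-linear models are counting models

Let the rows of a matrix $A$ be a basis of $V$, and let $A_x$ be its columns. For $y\in(0,\infty)^{\mathcal X}$, put

$$G(y)=\max_{\psi\in V}\sum_x\big(y_x\psi(x)-e^{\psi(x)}\big),\qquad H=A\operatorname{diag}(m(y))A^\top,\qquad K(x,z)=A_x^\top H^{-1}A_z.$$

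Write $\partial_x=\partial/\partial y_x$. The envelope theorem and differentiation of $Am=Ay$ give

$$\partial_xG=\log m_x,\qquad \partial_x\partial_zG=K(x,z).$$

The kernel $K$ is homogeneous of degree $-1$ in $y$. The map $\psi\mapsto\sum_zK(\cdot,z)m_z\psi(z)$ is the projection onto $V$ in $L^2(m)$. When $m$ has total mass one, $K(x,z)=1+u(x)^\top F^{-1}u(z)$.

In natural parameters $\nabla^2L$ does not depend on $x$. Thus $\rho\equiv0$ is equivalent to:

$$\text{for every }y,\text{ the function }x\mapsto K(x,x)\text{ lies in }V. \tag{L}$$

**Lemma A.1.** *Condition (L) holds if and only if the model is a counting model. In that case $V$ is spanned by indicator functions, and the $e_S$ are integers.*

*Proof.* Assume (L).

*A linear system.* Let $\Lambda=\log\det H$. As in Firth's (1993) bias correction, its gradient is a projected leverage:

$$\partial_x\Lambda=\sum_zK(z,z)\,\partial_xm_z=\sum_zK(x,z)\,m_z\,K(z,z).$$

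By (L), this equals $K(x,x)=\partial_x^2G$. The mixed partials of $\Lambda$ agree, so

$$\partial_x^2\partial_zG=\partial_x\partial_z^2G\qquad\text{for all }x,z. \tag{6}$$

*Solving it.* Describing sums of ridge functions by constant-coefficient equations is a classical idea (Diaconis and Shahshahani, 1984). We solve (6) directly.

Equation (6) lets us move one derivative from a repeated variable to any other variable already present. Hence $\partial^\alpha G$ depends only on the order and the support of the multi-index $\alpha$.

Let $N=|\mathcal X|\ge2$. For $k\ge N$ and nonempty $U\subset\mathcal X$, let $D_{k,U}$ be the derivative of order $k$ with support $U$. By Möbius inversion, there are unique functions $\mu_{k,S}$, each a linear combination of the $D_{k,U}$, such that

$$D_{k,U}=\sum_{S\supset U}\mu_{k,S}.$$

Since $\partial_xD_{N,U}=D_{N+1,U\cup\{x\}}$, uniqueness gives

$$\partial_x\mu_{N,S}=\mathbf 1_S(x)\,\mu_{N+1,S}.$$

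So $\mu_{N,S}$ is constant on each convex slice $\{y(S)=t\}$. It is also homogeneous of degree $1-N$, and hence is a constant times $y(S)^{1-N}$.

The $N$th derivative of $t\log t$ is a nonzero multiple of $t^{1-N}$. We can therefore choose $e_S$ so that all $N$th derivatives of

$$G(y)-\sum_Se_S\,y(S)\log y(S)$$

vanish. This difference is a polynomial. Its Hessian is homogeneous of degree $-1$, hence zero, so the difference is affine. Differentiating once gives (1).

*The converse.* Assume (1), and let $\kappa\perp V$. Then $\kappa\cdot\log m=0$, so $\sum_Se_S\kappa(S)\log y(S)$ is constant. Its gradient is a sum of rational functions with poles on distinct hyperplanes. Hence every $e_S\kappa(S)$ is zero, which shows that $\mathbf 1_S\in V$ whenever $e_S\ne0$. Differentiating (1) gives

$$K(x,z)=\sum_S\frac{e_S\,\mathbf 1_S(x)\mathbf 1_S(z)}{y(S)}. \tag{7}$$

This proves (L). The columns of $K$ span $V$, so these indicators do too.

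*Integrality.* If $e_S\ne0$, then $\mathbf 1_S\in V$ gives $\sum_{x\in S}m_x=y(S)$. Equivalently,

$$y(S)^{1-e_S}=\sum_{x\in S}C_x\prod_{S'\ni x,\ S'\ne S}y(S')^{e_{S'}}.$$

Continue this identity analytically, avoiding the hyperplanes $y(S')=0$, toward a complex point that lies on $y(S)=0$ and on no other. The right side is holomorphic at that point, so $1-e_S$ is a nonnegative integer. ∎

### A.3 Unbiased models cannot learn features (Theorem 3)

Call $\theta$ *generic* if the following holds for every integer vector $\kappa$ with $\sum\kappa_x=0$: whenever $\kappa\cdot L_\theta=0$, the first and second derivatives of $\kappa\cdot L$ also vanish at $\theta$.

Almost every $\theta$ is generic. Indeed, for smooth $\varphi$ the set $\{\varphi=0,\nabla\varphi\neq0\}$ is a hypersurface. Apply this to the countably many functions $\kappa\cdot L$ and their first partials.

Assume a free scale and $\rho\equiv0$, and fix a generic $\theta$.

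**Changing the temperature.** The smooth field $\xi=F^{-1}\mathbb E[uL]$ satisfies $u\cdot\xi=L-\mathbb EL$, because $L\in V_\theta$. Its local flow for time $\tau$ therefore multiplies $L$ by $t=e^\tau$, up to additive constants. So for each $t$ near $1$, the family $\vartheta\mapsto p_\vartheta^t/\sum_xp_\vartheta^t$, with $\vartheta$ near $\theta$, is a reparametrized piece of the model.

For positive weights $y$, let $\Sigma_y$ be the covariance of the fixed statistic $u_\theta$ under $y/y(\mathcal X)$. Let $h_y$ be the corresponding centered leverage, and put $y_t=e^{tL_\theta}$.

At $\vartheta=\theta$, the tempered family has tangent space $V_\theta$ and Fisher matrix $t^2\Sigma_{y_t}$. The Hessian of its log-probability is $t\nabla^2L_\theta$ plus a term independent of $x$. Its bias vanishes, so

$$t\,h_{y_t}+\operatorname{tr}(\Sigma_{y_t}^{-1}\nabla^2L_\theta)\in V_\theta\qquad\text{for all }t\text{ near }1.$$

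**Separating the two terms.** Pair this with any $\kappa\perp V_\theta$, and multiply by the positive polynomial $D(y)=\det(y(\mathcal X)^2\Sigma_y)$. We obtain

$$t\,Q_1(y_t)+Q_2(y_t)=0,$$

where $Q_1=D\,\kappa\cdot h_y$ and $Q_2$ are homogeneous polynomials of degree $2d$.

The functions $e^{\lambda t}$ and $te^{\lambda t}$, for $\lambda\in\mathbb R$, are linearly independent on any interval. Group the monomials $y^\alpha$ of $Q_1$ by the value of $\alpha\cdot L_\theta$. The coefficients in each group must sum to zero.

If $\alpha$ and $\alpha'$ lie in the same group, genericity gives $\alpha-\alpha'\perp V_\theta$. The two monomials then agree at every $y$ with $\log y\in V_\theta$. Hence $Q_1$ vanishes at all such $y$. Since $\kappa$ was arbitrary, the log-linear model of $V_\theta$ satisfies (L).

**The tangent space is constant.** By Lemma A.1, $V_\theta$ is spanned by indicators, and only finitely many subspaces are. The continuous map $\theta\mapsto V_\theta$ takes a dense set into this finite collection. Since $\Theta$ is connected, the map has a constant value $V$.

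Now $L_\theta\in V$ for all $\theta$, and the dimensions agree. The model is therefore an open subset of the counting model of $V$. The remaining assertions follow from Lemma A.1. ∎

### A.4 Nonzero bias defeats some truncation (Theorem 2)

In a counting model $\rho=0$, so $\Gamma_f=\mathbb E[f'(L)h]>0$.

Otherwise Theorem 3 shows that $\rho_\theta\ne0$ on an open set, and almost everywhere if the model is analytic. Fix a generic $\theta$ with $\rho_\theta\ne0$.

If $L(x)=L(x')$, genericity makes $u$ and $\nabla^2L$ agree at $x$ and $x'$. Thus $\rho$ is a function of $L$. Let $z_1<\dots<z_k$ be the values of $L$, and put

$$B_j=\mathbb E[\rho\,\mathbf 1\{L\ge z_j\}].$$

Then $B_1=0$, and not all $B_j$ vanish. Since $L\in V_\theta$,

$$0=\mathbb E[\rho L]=\sum_{j\ge2}(z_j-z_{j-1})B_j.$$

Hence some $B_j$ is negative. Take a logistic $f$ centered between $z_{j-1}$ and $z_j$. As it steepens, $f(L)\to\mathbf 1\{L\ge z_j\}$ and $f'(L)\to0$, so $\Gamma_f(\theta)\to B_j<0$. Fix a sufficiently steep $f$. Continuity in $\theta$ and Proposition 1 give failure on a ball. ∎

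### A.5 Model families (Corollaries 4 and 5)

**Lemma A.2.** *Let $Y$ be the zero set of a nonnegative $\ell\in V$. Suppose $|Y|\ge5$ and $V|_Y=\kappa^\perp$, where $\kappa\in\mathbb R^Y$ has no zero entry. Then $V$ does not define a counting model.*

*Proof.* Suppose (L) holds. We have

$$K(x,x)=\sup_{0\ne\psi\in V}\frac{\psi(x)^2}{\sum_zm_z\psi(z)^2}.$$

Replace $m$ by $me^{-t\ell}$ and let $t\to\infty$. For $x\in Y$, this supremum increases to its counterpart for $V|_Y$. So $V|_Y$ also satisfies (L).

Put $r=1/m$ on $Y$. The complement of $V|_Y$ in $L^2(m)$ is spanned by $\kappa r$, so

$$K(x,x)=r_x-\frac{\kappa_x^2r_x^2}{\sum_z\kappa_z^2r_z}.$$

Condition (L) becomes

$$\sum_{x<z}\kappa_x\kappa_z(\kappa_x+\kappa_z)\,r_xr_z=0\qquad\text{whenever }\log r\perp\kappa.$$

The products $r_xr_z$ are distinct exponentials on $\kappa^\perp$, since a coincidence would force $\kappa$ to have at most four nonzero entries. They are therefore linearly independent. This gives $\kappa_x=-\kappa_z$ for all pairs, which is impossible. ∎

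**Random fields.** For a chordal graph, the fitted counts are the product of the clique margins divided by the product of the separator margins, with multiplicity (Lauritzen, 1996, Proposition 4.18). This has the form (1), and it covers Ising models on forests.

Otherwise take a chordless cycle $x_1,\dots,x_k$ with $k\ge4$. For an Ising model, take a shortest cycle and allow $k=3$. Fix all other variables, restrict the cycle variables to $\{0,1\}$, and require $x_3=\dots=x_k$. The number of violated constraints is a nonnegative element of $V$. Its zero set is $Y\cong\{0,1\}^3$, and $V|_Y$ consists of the sums of pairwise functions. Lemma A.2 applies with $\kappa=(-1)^{x_1+x_2+x_3}$.

**Softmax heads.** Here $V$ consists of the functions $\alpha_j+W_a\cdot\phi_j+b_a$. Suppose the distinct features are affinely independent. Then each group of contexts with equal features has an unrestricted token distribution. The fitted count is the context total times the group's token count over the group total, which has the form (1).

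Otherwise choose a minimal affinely dependent set of distinct features, with one context for each. It has at least three members, and its relation has nonzero coefficients $\kappa_j$. Let $Y$ consist of these contexts paired with two tokens. Context and token indicators lie in $V$, so $Y$ is a zero set as required. The complement of $V|_Y$ is spanned by $(\kappa_j,-\kappa_j)_j$. Since $|Y|\ge6$, Lemma A.2 applies.

**Autoregressive tables.** Use the free entries of each conditional distribution as one block of coordinates. Then $F$ is block diagonal, and $p(x)$ is affine in each block. Hence $\operatorname{tr}(F^{-1}\nabla^2p(x))=0$ and $\rho=0$. Proposition 1 gives the guarantee. ∎

### A.6 Converged fine-tuning (Theorem 6)

Let $g=\log f$, let $q$ be the synthetic law within one class, and write $\mu=\mathbb E_\theta T$. The fine-tuned parameter $\theta_s$ has mean $\mu_s=\mathbb E_qT$. A subscript $s$ denotes evaluation at $\theta_s$. Differentiation gives

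$$\frac{\partial\theta_s}{\partial\theta}=F_s^{-1}\,\mathbb E_q\big[(1+g'(L))(T-\mu_s)(T-\mu)^\top\big].$$

Define

$$J(x)=(T(x)-\mu)^\top F_s^{-1}(T(x)-\mu_s)=\sum_zp_\theta(z)\big(K_s(x,x)-K_s(x,z)\big).$$

By (5), the sign is governed by

$$\operatorname{div}(\theta_s-\theta)=\mathbb E_q[(1+g'(L))J]-d. \tag{8}$$

**Counting models.** We always have $\mathbb E_qJ=\mathbb E_qh_s$. By (L) and moment matching, this equals $d$.

For $x\neq z$, formula (7) gives

$$K(x,x)-K(x,z)=\sum_{S\ni x,\ S\not\ni z}\frac{e_S}{y(S)}=\lim_{y_z\to\infty}K(x,x)\ge0.$$

Thus $J\ge0$, and (8) is at least $d\min_xg'(L(x))>0$.

**Other models.** Choose $f_0$ and $\theta$ with $\Gamma_{f_0}(\theta)<0$, and take $f=1+\sigma f_0$. The map $\theta_s$ is smooth in $(\theta,\sigma)$, and

$$\theta_s-\theta=\sigma F^{-1}\mathbb E[f_0(L)u]+O(\sigma^2)$$

locally in $C^1$. By (5), the leading field has divergence $\sigma\Gamma_{f_0}$. So (8) is negative near $\theta$ for small $\sigma>0$. ∎

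### A.7 Universal samplers (Theorem 7)

For temperature sampling with converged fine-tuning, $\theta_s=(1+\lambda)\theta$. The divergence is $\lambda d>0$.

For the negative claims, set $\varphi=g$ under converged fine-tuning and $\varphi=f$ under one step. In both cases $\varphi$ is not affine on $(-\infty,0)$. For $g$ this is the hypothesis. For $f$ it follows from positivity and strict increase.

**Construction.** Choose $z_1,z_2,z_3$ with $\sum e^{z_i}<1$ at which the graph of $\varphi$ is not collinear. If $\varphi$ is not affine below $-2$, choose all three there. Otherwise choose $z_3$ where $\varphi$ leaves that affine function, and take $z_1,z_2$ very negative. Add $z_4$ so that $\sum_{i\le4}e^{z_i}=1$, and write $\zeta=(z_i)_{i\le4}$.

The vectors $\mathbf 1,\zeta,\varphi(\zeta)$ are independent. For fixed $B$ and $z\to-\infty$, we can therefore choose $\ell\in\mathbb R^4$ with

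$$\ell\cdot\mathbf 1=1,\qquad \ell\cdot\zeta=z,\qquad \ell\cdot\varphi(\zeta)=B,\qquad |\ell|=O(|z|).$$

The model has four *main* outcomes with log-weights $\eta_i$. It also has $2k$ *tail* outcomes with log-weights $\ell\cdot\eta\pm\omega_j$, for $j\le k$. Its parameters are $\eta$ modulo constants and $\omega$, so $d=3+k$. The truth is $\eta=\zeta$, $\omega=0$.

Each tail outcome has log-probability $z'=z-\log(1+2ke^z)$. Since $f'$ is integrable near $-\infty$, we can let $z\to-\infty$ along a sequence on which

$$f(z')+f'(z')\le C_0:=f(-1)+1.$$

We keep $B$ and $k$ fixed in this limit. By symmetry the Fisher matrices are block diagonal, so $h=h^\eta+h^\omega$ and $J=J^\eta+J^\omega$.

**One step.** Formula (2) reads $\Gamma_f=\mathbb E[h\,(f'+f-\Pi f)]$, with $f$ and $f'$ evaluated at $L$.

The element of $V$ with $\omega=0$ that matches $f(L)$ on the main outcomes has mean squared error $O(e^z)$. Hence $\Pi f=f(\zeta)+O(e^{z/2})$ on the main outcomes. By symmetry and the choice of $\ell$, we get $\Pi f=B+o(1)$ on the tail.

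On the tail, $h^\eta=O(z^2)$ while the mass is $O(e^z)$. So the $h^\eta$ contribution tends to a constant $D_0$ determined by the four main outcomes, independent of $B$ and $k$. The function $h^\omega$ is supported on the tail and has mean $k$. Therefore

$$\limsup\Gamma_f\le D_0+k(C_0-B),$$

which is negative for large $B$.

**Converged fine-tuning.** By symmetry $\omega_s=0$. At $\eta^0=\zeta+g(\zeta)$ the tail log-weight is $z+B$, so the synthetic loss has gradient $O(|z|e^z)$ there.

On a small fixed ball around $\eta^0$, the tail log-weights are eventually at most $z/2$. The convex loss is thus uniformly strongly convex on that ball, modulo constants. It follows that $\eta_s=\eta^0+O(|z|e^z)$ and $\ell\cdot\eta_s=z+B+o(1)$. On the tail,

$$q/p_{\theta_s}=f(z')e^{-B}(1+o(1)).$$

Also on the tail, $J^\eta=O(z^2)$ and $(1+g')q=O(e^z)$. So the $J^\eta$ contribution to (8) tends to a constant $D_1$ independent of $B$ and $k$. Finally, $J^\omega$ equals $1/(2p_{\theta_s})$ on the tail and zero elsewhere. Since $(1+g')f=f+f'$,

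$$\limsup\operatorname{div}(\theta_s-\theta)\le D_1-3+k(C_0e^{-B}-1).$$

Choose $B>\log C_0$ and then $k$ large. In both cases, a sufficiently negative $z$ in the sequence gives failure on a ball. ∎

### A.8 Other updates (Propositions 8 and 9)

**Fixed preconditioner.** For $v=P\,\mathbb E[f(L)u]$ in a log-linear model, differentiation gives

$$\operatorname{div}v=\mathbb E[f'(L)\,u^\top Pu]+\operatorname{Cov}(f(L),u^\top Pu).$$

Choose $\theta$ so that the set $S$ of most likely outcomes is the preimage of one vertex of $\operatorname{conv}T(\mathcal X)$ and has mass $\pi\in(1/2,1)$. On $S$ the score is a constant $u_1\ne0$, and

$$\mathbb E[u\mid S^c]=-\frac{\pi}{1-\pi}u_1.$$

Jensen's inequality gives $\mathbb E[u^\top Pu\mid S^c]>u_1^\top Pu_1$. Hence $\operatorname{Cov}(\mathbf 1_S,u^\top Pu)<0$. A steep logistic $f$ approximating $\mathbf 1_S$ makes the divergence negative, and (5) gives failure. ∎

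**Entropy weighting.** The class alignment becomes $e^{-\gamma\operatorname{Ent}(\hat\theta)}a$, where $a=\varepsilon^\top Fv+O(|\varepsilon|^2)$. Since $L\in V_\theta$,

$$\nabla\operatorname{Ent}\cdot v=-\operatorname{Cov}(L,\Pi f(L))=-\operatorname{Cov}(L,f(L)).$$

By (3), $n$ times the mean of the new alignment tends to

$$e^{-\gamma\operatorname{Ent}}\big(\mathbb E[f'(L)h]+\mathbb E[\rho f(L)]+\gamma\operatorname{Cov}(L,f(L))\big).$$

Write $\operatorname{osc}$ for maximum minus minimum. Since $\mathbb E\rho=0$, we have $|\mathbb E[\rho f(L)]|\le\|\rho\|_\infty\operatorname{osc}f(L)$. Expand the covariance as a sum over pairs of outcomes. Every term is nonnegative, and keeping an extreme pair gives

$$\operatorname{Cov}(L,f(L))\ge p_{\min}^2\,\operatorname{osc}L\,\operatorname{osc}f(L).$$

The limit is therefore positive for every mode-seeking $f$ once

$$\gamma\ge\max_{\Theta_0}\frac{\|\rho\|_\infty}{p_{\min}^2\operatorname{osc}L}.$$

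This maximum is finite because no truth in $\Theta_0$ is uniform. The sign argument of Appendix A.1 completes the proof. ∎
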